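\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\tm}{\mathsf{t}}
\newcommand{\diff}{\mathrm{d}}

\title{On Short Proofs for the Training Dynamics of Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention layers learn to select the informative words of a sentence. Lu, Mao and Nayak explained this behaviour in a topic classification model through two theorems: the score and the embedding of a topic word obey an identity that does not involve the classifier, and with a fixed linear classifier the attention concentrates on the topic words while the loss vanishes. In this paper, we give short, elementary proofs of both. The identity follows by differentiating once and using the fact that the context vector is a centre of mass. This also gives an exact formula for the small error neglected in the original derivation. Convergence follows from two differential inequalities, without using the identity. It holds for every initialization and extends to gradient descent with any constant learning rate.
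\end{abstract}

\section{Introduction}
Since its introduction for machine translation \citep{bahdanau}, attention has become a standard part of language models \citep{vaswani}. An early explanation of why training finds the right words was given by \citet{lu}. In their model, one \emph{topic word} determines the label of each sentence. Their Theorem~1 ties the score of this word to its embedding throughout training, whatever the classifier. Their Theorem~2 concludes that, with a fixed linear classifier, the model learns to attend to the topic word and its loss tends to zero.

Their derivation of the identity replaces a sample mean of products by a product of sample means. This step is justified by coordinatewise covariance estimates and a variance inequality of \citet{bobkov}, and it is followed by two further splittings of means. Their convergence proof, presented as a sketch, combines the resulting approximate identity with the convexity of the loss in the context vector.

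We show that no mean needs to be split and no probabilistic inequality is needed. The context vector balances the topic word against the rest of the sentence, as the fulcrum of a lever balances two weights. Applied inside the sample mean, this gives the identity in one line. For convergence, one inequality keeps the score from falling to $-\infty$, which forces the loss to zero. A second inequality, again from the lever, sends the score to $+\infty$.

We keep the model and the standing assumption of \citet{lu}, and use none of their results. Both theorems are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:discrete}, which those proofs do not need, extends convergence to discrete time.

\section{Related Works}
The only earlier proofs of these two theorems that we know are those of \citet{lu}. The nearly conserved quantity is their discovery, and the vector $n$ in our convergence proof appears in their sketch. Differentiating a candidate invariant and cancelling sample by sample is the usual way to prove balancedness in homogeneous networks \citep{du}. \citet{marcotte} study such laws for the weight matrices of attention layers.

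Several later works prove that attention concentrates in neighbouring models. \citet{wu25} train the embeddings for one step and then train only the query. \citet{vashisht} reduce the population flow on orthogonal data, started at zero, to two scalar equations. \citet{varre} obtain vanishing loss and one-hot attention when all values and scores are trained from uniform attention under a binary logistic loss, whose gradient has a fixed direction. In the present setting that direction may vary with both the sentence and the time.

Our convergence proof borrows from the analysis of linear classifiers. Measuring progress along a separating vector goes back to the perceptron \citep{novikoff}, and the squared distance to a multiple of that vector is a standard potential for logistic regression \citep{ji}. What we add is to subtract this potential from the score. In discrete time we take two ideas from \citet{wu24}: enlarging the multiple to absorb the squared step, and showing that a sufficiently small loss keeps decreasing.

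\section{Problem Setup}
\noindent{\bf Learning Task} There are $J\ge2$ topics, with disjoint sets of topic words. A sentence $\chi$ consists of one topic word, which determines its label, and $m\ge1$ non-topic words. The training set $\Psi$ is any finite collection of sentences, and $\Psi_t$ consists of those containing the topic word $t$.

\medskip
\noindent{\bf Attention Model} A word $w$ has an embedding $\nu_w\in\mathbb R^d$ and a key $\kappa_w$. As in \citet{lu}, the query $q\ne0$ is fixed, and we work with the \emph{score} $s_w=q^T\kappa_w$ and the rescaled embedding $v_w=\|q\|\nu_w$. All norms are Euclidean. The classifier receives the context vector
\[
x=\frac{\sum_{w\in\chi}e^{s_w}v_w}{\sum_{w\in\chi}e^{s_w}},
\]
and the training loss is the mean of its losses over $\Psi$. By the chain rule, gradient descent on $(\nu_w,\kappa_w)$ with rate $\tau$ is gradient descent on $(v_w,s_w)$ with rate $\tau\|q\|^2$.

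\medskip
\noindent{\bf Problem Statement} We want to know how $s_t$ and $v_t$ are related during training, and whether the attention weight of $t$ tends to one.

\section{Theoretical Analysis}\label{sec:analysis}
The whole analysis of \citet{lu} is carried out under the following assumption, and so is ours.
\begin{assumption}\label{ass}
The scores and embeddings of the non-topic words are held constant.
\end{assumption}

Fix a topic word $t$ that occurs in $\Psi$. Write $s=s_t$ and $v=v_t$, and let $\avg{\cdot}$ be the mean over $\chi\in\Psi_t$. The rest of a sentence enters only through the constants
\[
Z=\sum_{w\in\chi\setminus\{t\}}e^{s_w},\qquad
b=\frac1Z\sum_{w\in\chi\setminus\{t\}}e^{s_w}v_w .
\]
The attention weight of $t$ is $a=e^s/(e^s+Z)$, and $x=av+(1-a)b$. Thus $x$ is the centre of mass of a weight $e^s$ at $v$ and a weight $Z$ at $b$, which gives the \emph{lever rule}
\begin{equation}\label{eq:lever}
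e^s(v-x)=Z(x-b).
\end{equation}

Let $\ell(x)$ be the loss of the classifier for the label of $t$. Put $h=h(x)=-\nabla\ell(x)$ and $L=\avg{\ell(x)}$. The quantities $Z,b,a,x,h$ depend on the sentence, whereas $s$ and $v$ do not. Since $\partial x/\partial v=aI$ and $\partial x/\partial s=a(v-x)$, the continuous-time limit of gradient descent, in which \citet{lu} work, is
\begin{equation}\label{eq:flow}
\dot v=c\avg{a\,h},\qquad \dot s=c\avg{a\,(v-x)^Th},\qquad
c=\tau\|q\|^2\frac{|\Psi_t|}{|\Psi|}.
\end{equation}

For the first theorem the classifier is arbitrary and may itself be trained, so $h$ may also depend continuously on the time $\tm$. Set
\[
\lambda=\avg{1/Z},\qquad \beta=\avg b,\qquad V=\avg{\|b-\beta\|^2}.
\]

\begin{theorem}\label{thm:identity}
Suppose that $h$ is $\Lambda$-Lipschitz in $x$ throughout training. For $0\le\tm_0\le\tm_1$, the flow \eqref{eq:flow} satisfies
\begin{equation}\label{eq:identity}
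\Big[s+\lambda e^s\Big]_{\tm_0}^{\tm_1}
=\Big[\tfrac12\|v-\beta\|^2\Big]_{\tm_0}^{\tm_1}+\int_{\tm_0}^{\tm_1}R\,\diff\tm,
\qquad R=c\avg{a\,h^T\big(\beta-x+\lambda Z(x-b)\big)}.
\end{equation}
If the non-topic scores are zero, then $|R|\le c\Lambda V/4$. If they lie in $[-\delta,\delta]$ with $\delta\le1$, then $|R|\le c\Lambda V/4+O(\delta)$. The implied constant depends only on $c,\Lambda,\tm_1$ and on bounds for the initial embeddings and for $h(0)$ over $[0,\tm_1]$.
\end{theorem}

In \citet{lu}, the entries of the embeddings are drawn with mean zero and variance $\sigma^2/d$, independently of the scores and the data. Since $b$ is a convex combination of embeddings, $\mathbb EV\le\mathbb E\avg{\|b\|^2}\le\sigma^2$. Their Theorem~1 is Eq~\eqref{eq:identity} without the integral, stated for small $\sigma^2$ and nearly zero initial scores. Its proof takes the non-topic scores to be zero and discards an error of order $\sigma^2$. Theorem~\ref{thm:identity} is therefore their theorem with the discarded term made explicit.

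This term is really present. Take $d=m=1$, zero scores, $v=0$, $\ell(x)=\log(1+e^{-x})$, and two sentences with $b=\pm\sigma$. Then $R=(c\sigma/4)\tanh(\sigma/4)>0$. As $\sigma\to0$ this is asymptotic to our bound $c\Lambda V/4=c\sigma^2/16$, so the constant $1/4$ is sharp.

The score and embedding norm relationship of \citet{lu} follows at once.

\begin{corollary}\label{cor:sen}
In the setting of Theorem~\ref{thm:identity}, let all initial scores and embeddings tend to zero, with $c$, $\Lambda$ and the bound on $h(0)$ fixed. Then, uniformly on $[0,\tm_1]$,
\[
\|v\|^2=2\Big(s+\frac{e^s-1}{m}\Big)+o(1).
\]
The error is zero when the initial scores and embeddings are zero.
\end{corollary}

We turn to convergence. Convexity of $\ell$ in $x$ does not by itself settle the question, because the trained variables are $v$ and $s$. Both velocities in Eq~\eqref{eq:flow} carry the factor $a$, so training could conceivably stall with $a\to0$. The next theorem shows that it never does, however the model is initialized.

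\begin{theorem}\label{thm:conv}
Let the classifier be $\mathrm{softmax}(U^Tx)$, where $U$ is fixed and has linearly independent columns, and let $\ell$ be the cross-entropy loss. From any initial scores and embeddings, the flow \eqref{eq:flow} drives the training loss to zero. Moreover, $s_t\to\infty$ for every topic word $t$ occurring in $\Psi$, so its attention weight tends to one in every sentence that contains it.
\end{theorem}

The continuous-time limit is only a convenience here.

\begin{theorem}\label{thm:discrete}
Theorem~\ref{thm:conv} also holds for gradient descent with any constant learning rate $\tau>0$.
\end{theorem}

\section{Conclusion}
The identity of \citet{lu} is the lever rule averaged over sentences, and their convergence theorem follows from two differential inequalities. The shorter proofs also give a sharp error bound for the identity, and show that convergence needs neither a small initialization nor a small learning rate. As in the original analysis, the query and the non-topic words are held fixed. We make no claim about training them as well.

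\appendix
\section{Proofs of Theorems~\ref{thm:identity} and~\ref{thm:conv}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
By Eq~\eqref{eq:flow} and the lever rule,
\[
(1+\lambda e^s)\dot s-(v-\beta)^T\dot v
=c\avg{a\,h^T\big((v-x)+\lambda Z(x-b)-(v-\beta)\big)}=R.
\]
Integrating gives Eq~\eqref{eq:identity}.

If the non-topic scores are zero, then every $Z$ equals $m$. So $\lambda Z=1$, the weight $a$ is the same in all sentences, and $R=ca\avg{h(x)^T(\beta-b)}$. As $\avg{\beta-b}=0$, we may subtract from $h(x)$ the common vector $h(av+(1-a)\beta)$. The difference has norm at most $\Lambda(1-a)\|b-\beta\|$, whence
\[
|R|\le c\Lambda\,a(1-a)V\le c\Lambda V/4 .
\]

If the non-topic scores lie in $[-\delta,\delta]$, then $|\log(Z/m)|\le\delta$. In the formula for $R$, replace every $Z$ by $m$, keeping $s$, $v$ and the vectors $b$. The bound just proved applies to the result. The replacement moves $a$ by at most $\delta/4$, $x$ by at most $\delta\|v-b\|/4$, $h$ by at most $\Lambda$ times that, and $\lambda Z$ by at most $e^{2\delta}-1$. It therefore moves $R$ by $O(\delta)$, provided $v$ is bounded on $[0,\tm_1]$ in terms of the stated quantities. This follows from Gr\"onwall's inequality, since $\|\dot v\|\le c\|h(0)\|+c\Lambda(\|v\|+\max\|b\|)$.
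\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sen}]
Take $\tm_0=0$ in Eq~\eqref{eq:identity}. We have $\lambda\to1/m$ and $\beta,v(0),s(0),R\to0$. Meanwhile $v$ stays bounded as above, and hence so does $s$ by Eq~\eqref{eq:flow}. At zero initialization these limits are equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The training loss is a weighted mean of the losses $L$ of the topic words, so it suffices to treat one word $t$, with label $y$. Let $j$ range over the other labels. With $u_1,\dots,u_J$ the columns of $U$, put $g_j=u_y-u_j$, $G=\max_j\|g_j\|$ and $p=\mathrm{softmax}(U^Tx)$. Then
\[
\ell(x)=-\log p_y=\log\Big(1+\sum_je^{-g_j^Tx}\Big),\qquad h=\sum_jp_jg_j .
\]
By linear independence there is a vector $n$ with $g_j^Tn=1$ for all $j$. This choice and the convexity of $\ell$ give, respectively,
\begin{equation}\label{eq:two}
n^Th=1-e^{-\ell(x)},\qquad x^Th\le\ell(0)-\ell(x)\le\log J .
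\end{equation}
Since $\|h\|\le G$, the vector $v$ grows at most linearly and $|s|$ at most quadratically, so the flow exists for all time. Rescale time so that $c=1$. Then $\dot L=-\|\dot v\|^2-\dot s^2$.

\smallskip
\emph{Step 1: the loss tends to zero.} Otherwise $L\ge\varepsilon>0$ at all times, so at each time some sentence has $\ell\ge\varepsilon$. Its weight $a$, like that of any sentence, is at least $\avg a\min Z/\max Z$. By Eq~\eqref{eq:two},
\begin{equation}\label{eq:progress}
n^T\avg{a\,h}\ge\gamma\avg a,\qquad\text{where }\gamma=\frac{(1-e^{-\varepsilon})\min Z}{|\Psi_t|\max Z}>0 .
\end{equation}
With $K=(\log J)/\gamma$, it follows that
\[
\dot s=v^T\dot v-\avg{a\,x^Th}\ \ge\ v^T\dot v-\avg a\log J\ \ge\ (v-Kn)^T\dot v .
\]
So $s-\frac12\|v-Kn\|^2$ is nondecreasing, and $s$ is bounded below. Hence $\avg a$ is bounded away from zero, and by Eq~\eqref{eq:progress} so is $\|\dot v\|$. Then $\dot L\le-\|\dot v\|^2$ makes $L$ eventually negative, a contradiction.

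\smallskip
\emph{Step 2: the score tends to infinity.} Since $L\to0$, we have $g_j^Tx\to\infty$ for every sentence and every $j$. As $x$ lies between $b$ and $v$, this forces $\|v\|\to\infty$. It also gives $Zg_j^T(x-b)\ge G$ for all sentences and all $j$ from some time $\tm_*$ on. From then on, the lever rule yields
\begin{equation}\label{eq:score}
e^s\avg{a\,(v-x)^Th}=\avg{aZ(x-b)^Th}\ \ge\ G\Big\langle a\sum_jp_j\Big\rangle\ \ge\ \|\avg{a\,h}\| ,
\end{equation}
that is, $\frac{\diff}{\diff\tm}e^s\ge\|\dot v\|$. Therefore $e^s\ge\|v-v(\tm_*)\|\to\infty$. The weight $e^s/(e^s+Z)$ then tends to one in every sentence containing $t$, whether or not it belongs to $\Psi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}
We keep the notation of the last proof, without rescaling $c$. One step of gradient descent is
\[
\Delta v=c\avg{a\,h},\qquad \Delta s=c\avg{a\,(v-x)^Th}.
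\]

\emph{Step 1: the loss takes arbitrarily small values.} Otherwise $L\ge\varepsilon>0$ at every step, and Eq~\eqref{eq:progress} holds throughout. Take $K=(\log J+cG^2/2)/\gamma$. Since $\|\Delta v\|^2\le c^2G^2\avg a$,
\[
\Delta\Big(s-\tfrac12\|v-Kn\|^2\Big)
=Kn^T\Delta v-c\avg{a\,x^Th}-\tfrac12\|\Delta v\|^2\ \ge\ 0 .
\]
So $s$ is bounded below, and by Eq~\eqref{eq:progress}, $n^Tv$ grows at least linearly in the number $k$ of steps. On the other hand, $av=x-(1-a)b$ and Eq~\eqref{eq:two} give
\[
\Delta\|v\|^2=2c\avg{a\,v^Th}+\|\Delta v\|^2\le2c\big(\log J+G\max\|b\|\big)+c^2G^2 .
\]
Thus $\|v\|=O(\sqrt k)$, a contradiction.

\smallskip
\emph{Step 2: a small loss does not increase.} Choose $\varepsilon_0>0$ so small that $L\le\varepsilon_0$ implies
\[
cG^2L\le1\qquad\text{and}\qquad g_j^T(x-b)\ge\max(1,G/Z)\quad\text{for all sentences and all }j.
\]
Consider a step that starts with $L\le\varepsilon_0$. Eq~\eqref{eq:score} applies and gives $e^s\Delta s\ge\|\Delta v\|$, so $\Delta s\ge0$. Also $\sum_jp_j=1-e^{-\ell}\le\ell$, so $\|\Delta v\|\le cGL$ and $|g_j^T\Delta v|\le1$.

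Apply the increment $\Delta v$ first, with $s$ unchanged. Using $\log(1+z)\le z$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\ell(x+a\Delta v)-\ell(x)
=\log\Big(1+\sum_jp_j\big(e^{-ag_j^T\Delta v}-1\big)\Big)
\le-a\,h^T\Delta v+G^2\ell(x)\|\Delta v\|^2 .
\]
The mean of the right side is $(G^2L-1/c)\|\Delta v\|^2\le0$.

Now apply the increment $\Delta s\ge0$, which can only raise each weight $a$. Since $g_j^T(v-b)\ge g_j^T(x-b)\ge1$, we have $g_j^T(v+\Delta v-b)\ge0$. Raising $a$ therefore lowers none of the margins $g_j^Tb+a\,g_j^T(v+\Delta v-b)$, and again the loss does not increase.

\smallskip
Together, the two steps give $L\to0$, and hence $\|v\|\to\infty$ as before. From some step on, $\Delta(e^s)\ge e^s\Delta s\ge\|\Delta v\|$. Summing gives $s\to\infty$. \qed

\end{document}
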